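# One Qubit Reaches the Kesten–Stigum Threshold: Accuracy–Memory Tradeoffs for Quantum Message Passing on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Phylogenetic inference, community detection and iterative decoding all pass summaries of data along a tree. In the broadcast model, belief propagation uses real-valued summaries and retains information about the root down to the Kesten–Stigum threshold. Jain, Koehler, Liu and Mossel proved that no finite alphabet can do the same, confirming a conjecture of Evans, Kenyon, Peres and Schulman. We settle the corresponding question for quantum messages, with the data still classical, and find the opposite answer. We prove three results. First, a single parameter-free rule with one-qubit messages reconstructs everywhere above the threshold on a regular tree. Second, one qubit attains the Kesten–Stigum bound on every tree and for every finite irreducible Markov chain. Third, for the binary symmetric model on a regular tree at distance $\delta$ above the threshold, the best advantage with $D$-dimensional messages is $\delta^{D/(2D-2)}$, up to a logarithmic factor. Bounded quantum memory therefore changes the critical exponent and leaves the threshold in place.

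## 1. Introduction

When an ancestral trait is inferred from living species, how much must be remembered about each clade? When a hierarchical classifier pools its inputs layer by layer, how small can each pooled feature be? Both questions concern the memory needed for recursive inference.

The standard test case is broadcasting on a $d$-ary tree. A random sign is placed at the root, each child receives a copy of its parent's sign with correlation $\theta$, and only the leaves are observed. The root can be guessed with an advantage that persists at all depths exactly when $d\theta^2>1$. This is the Kesten–Stigum (KS) threshold.

Evans et al. (2000) conjectured that messages from a fixed finite alphabet cannot reach this threshold, and Jain et al. (2019) proved it. With $L$ letters and rules that depend only on the level, the tolerable noise falls short of the critical noise by an amount between $L^{-C_d}$ and $L^{-c_d}$. The reason is that the evidence arriving at a vertex is nearly Gaussian. Rounding it to $L$ values destroys a fixed fraction of its information, however weak the signal is.

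We ask whether this barrier applies to every memory of bounded size. A qubit has only two perfectly distinguishable states, and tree-shaped circuits that pool several qubits into one are a standard architecture in quantum machine learning. We show that such a circuit reaches the threshold exactly. It needs no shared entanglement, shared randomness or classical side messages.

The mechanism is that the fraction of information lost in compression can vanish as the messages approach a pure state. A message that depends on random data cannot be exactly pure, but a fainter message can be purer. A protocol can therefore trade final accuracy for a smaller loss per level. We determine the optimal trade in every dimension.

**Summary of contributions.**

- **The One-Qubit Rule** (Section 3): One channel, independent of the vertex, the depth and $\theta$, reconstructs whenever $d\theta^2>1$.
- **General Trees and Chains** (Section 4): One qubit suffices whenever $\mathrm{br}(T)|\theta|^2>1$, where $\mathrm{br}(T)$ is the branching number and $\theta$ is the second eigenvalue of the chain.
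- **Dimension Limits** (Section 5): At $d\theta^2=1+\delta$, the optimal advantage in dimension $D$ is $\delta^{D/(2D-2)+o(1)}$. The upper bound allows an arbitrary channel at each vertex.

### 1.1 Literature Review

Reconstruction above the threshold is due to Kesten and Stigum (1966). The converse for the binary symmetric model is due to Bleher et al. (1995) on regular trees and to Evans et al. (2000) on general trees. Mossel (1998) treated symmetric one-bit rules. Other restricted models include shallow circuits (Moitra et al. 2020) and low-degree polynomials (Koehler and Mossel 2022, Huang and Mossel 2025).

The closest work is Jain et al. (2019). Our upper bound borrows their strategy of showing that a near-optimal protocol must almost losslessly compress a nearly Gaussian sum. Their final step, that a variable with few values is far from Gaussian, does not bound the loss of a quantum compression. Proposition 1 replaces it. The flow weights in Section 4 follow the weighted-majority estimator of Evans et al. (2000).

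Galvão and Hardy (2003) and Aaronson and Drucker (2011) showed that a small quantum system can replace a large classical memory in sequential tasks. There, one system visits all the data and accumulates small rotations. On a tree, messages are prepared independently and must be merged irreversibly at every vertex. Renes (2017) introduced belief propagation with quantum messages to decode quantum channel outputs. Tree-shaped quantum classifiers were proposed by Grant et al. (2018) and Cong et al. (2019). Our constructions use the familiar approximation of weakly excited qubits by an oscillator, as in quantum local asymptotic normality (Guţă and Kahn 2006). We know of no earlier determination of the reconstruction threshold or accuracy for quantum messages of bounded dimension.

### 1.2 Paper Organization

Section 2 defines the model. Sections 3 and 4 give the threshold results, and Section 5 gives the accuracy–memory tradeoff. All proofs are in the appendices.

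## 2. Problem Formulation

### 2.1 Broadcasting with Observed Leaves

Let $T$ be an infinite, locally finite tree with root $o$, and let $|v|$ be the depth of a vertex $v$. Let $M$ be an irreducible stochastic matrix on a finite set $\Omega$, with stationary law $\pi$. The root label $X_o$ has law $\pi$. Given $X_v=x$, the children of $v$ receive independent labels from $M(x,\cdot)$. The labels at depth $n$ are observed.

In the *binary symmetric model*, $\Omega=\{\pm1\}$, $\pi$ is uniform, and $M(x,y)=(1+\theta xy)/2$ with $0<\theta<1$. On the $d$-ary tree, $d\ge2$, we write
$$\lambda=d\theta^2=1+\delta .$$

### 2.2 Message-Passing Models

**Definition 1 (Protocol).** In a *$D$-dimensional protocol of depth $n$*, each vertex at depth $n$ prepares a density matrix on $\mathbb C^D$ as a function of its own label. Each vertex at smaller depth applies a quantum channel to its children's messages and outputs a state on $\mathbb C^D$. The channels may depend on the vertex, on $n$ and on the model, but not on the labels.

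Classical protocols with $D$ letters are the special case in which all states are diagonal.

Let $\rho_v^x$ be the state of the message of $v$ given $X_v=x$. Conditionally on $X_v=x$, the input to $v$ is the product over its children $i$
$$\bigotimes_i\Big(\sum_yM(x,y)\rho_i^y\Big).$$

**Definition 2 (Advantage).** The *advantage* of a protocol is $\max_{x,y}\frac12\|\rho_o^x-\rho_o^y\|_1$. A sequence of protocols, one for each $n$, *reconstructs* if the advantages are bounded away from zero. For the binary symmetric model on the $d$-ary tree, $\mathrm{Adv}_D$ denotes the limit as $n\to\infty$ of the supremum of the advantage over $D$-dimensional protocols.

The supremum is nonincreasing in $n$, because a leaf can simulate a subtree below itself. In the binary case, the best measurement of the root's message guesses $X_o$ with probability $(1+\text{advantage})/2$.

### 2.3 Information-Theoretic Preliminaries

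We write $\|A\|$ for the operator norm and $\|A\|_2$ for the Hilbert–Schmidt norm. For a state $\tau$, we write $\|A\|_\tau=\|A\tau^{1/2}\|_2$.

In the binary symmetric model, write the two states of a message as $\rho^\pm=\rho\pm\sigma$, so that $-\rho\le\sigma\le\rho$. Inverses are taken on the support of $\rho$. Measuring the message gives a posterior mean $s\in[-1,1]$ for the label.

**Definition 3 (Information Measures).** With $h(s)=2-2\sqrt{1-s^2}$ and maxima taken over measurements,
$$I=\max\mathbb E\,s^2,\qquad H=\max\mathbb E\,h(s),\qquad R=\operatorname{Tr}\sigma\rho^{-1}\sigma .$$

For classical messages, $I$ and $R$ both equal the $\chi^2$-information. In general they correspond to the smallest and largest monotone metrics of Petz (1996).

Both $I$ and $H$ are nonincreasing under channels. Since $\|\sigma\|_1=\max\mathbb E|s|$, we have $\|\sigma\|_1^2\le I\le H$. We use two published facts.

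- **Personick (1971).** Let $S$ be the Hermitian solution of $\sigma=(\rho S+S\rho)/2$ that vanishes off the support of $\rho$. Then $I=\operatorname{Tr}\rho S^2=\operatorname{Tr}\sigma S$.
- **Fuchs and Caves (1995).** $H=2(1-F)$, where $F=\|\sqrt{\rho^+}\sqrt{\rho^-}\|_1$ is the fidelity. The fidelity is multiplicative under tensor products.

We call $S$ the *score*. Taking the trace of its defining equation gives $\operatorname{Tr}\rho S=0$. Evaluating the equation on eigenvectors of $S$ gives $\|S\|\le1$.

**Lemma 1 (Contraction per Level).** For any protocol, with messages of any dimensions, and any vertex $v$ with children $i$,
$$H_v\le\theta^2\sum_i\big[(1-\theta^2)I_i+\theta^2H_i\big]\le\theta^2\sum_iH_i .$$

## 3. The One-Qubit Rule: Why Compression Need Not Move the Threshold

Let $|W\rangle$ be the uniform superposition of the $d$-bit strings that contain exactly one $1$.

**Definition 4 (One-Qubit Rule).** A leaf with label $x$ sends $(|0\rangle+x|1\rangle)/\sqrt2$. Every other vertex applies
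$$\Phi(\tau)=K\tau K^\dagger+\operatorname{Tr}\!\big[(1-K^\dagger K)\tau\big]\,|0\rangle\langle0|,\qquad K=|0\rangle\langle0\cdots0|+|1\rangle\langle W| .$$

The map $\Phi$ is a channel because $K^\dagger K$ is a projection.

**Theorem 1 (One Qubit Reaches the Threshold).** In the binary symmetric model on the $d$-ary tree, the one-qubit rule reconstructs whenever $d\theta^2>1$.

Describe a qubit state $\rho$ by its *population* $p=\langle1|\rho|1\rangle$ and its *coherence* $z=\langle1|\rho|0\rangle$. Given label $x$, a message at height $n$ has population $p_n$ and coherence $xz_n$, where
$$z_{n+1}=\sqrt\lambda\,z_n(1-p_n)^{d-1},\qquad p_{n+1}=p_n(1-p_n)^{d-1}+(d-1)\theta^2z_n^2(1-p_n)^{d-2}. \tag{1}$$
The signal gains the full KS factor $\sqrt\lambda$ and pays a compression factor $(1-p_n)^{d-1}$. If the signal becomes small, the population drains. The compression factor then approaches $1$, and the signal grows again.

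**Example 1 (Binary Tree).** For $d=2$, recursion (1) has the fixed point $p=1-\lambda^{-1/2}$, $z=p/\theta$. The advantage there is $2z\sim\sqrt2\,\delta$ as $\delta\to0$.

## 4. From Regular Trees to General Models

A *flow* on $T$ is a nonnegative function $\nu$ whose value at each vertex is the sum of its values at the children. The branching number $\mathrm{br}(T)$ is the supremum of those $b$ for which some nonzero flow satisfies $\nu(v)\le b^{-|v|}$ for all $v$ (Lyons 1990).

**Theorem 2 (General Trees and Chains).** Let $\theta\in\mathbb C$ be an eigenvalue of largest modulus of $M$ acting on $\{f:\pi(f)=0\}$. If $\mathrm{br}(T)|\theta|^2>1$, then some sequence of one-qubit protocols reconstructs.

The degrees may be unbounded, and $M$ need not be reversible or diagonalizable. Each vertex uses one two-qubit gate per child and one single-qubit gate.

In the binary symmetric model, Evans et al. (2000) proved that no estimator reconstructs when $\mathrm{br}(T)\theta^2<1$. This gives the following consequence.

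**Corollary 1 (No Threshold Gap).** In the binary symmetric model on any tree, one-qubit protocols and unrestricted estimators have the same critical noise level.

## 5. Limits of Bounded Dimension

We return to the binary symmetric model on the $d$-ary tree. In this section and its proofs, the positive constants $c,C$ and those implicit in $O(\cdot)$ depend only on $d$ and $D$.

### 5.1 Why Informative Messages Contract

The first constraint is that every message is prepared from classical data, and near the threshold those data carry little information.

**Lemma 2 (Information in the Leaves).** Suppose $\delta>0$ and $\theta\le3/4$. There is $n_0=n_0(d,\theta)$ such that, in every protocol, each vertex of height at least $n_0$ has $H_v\le40\delta$ and $R_v\le40\delta$.

The second constraint is a lower bound on the loss from compressing a sum of many small observables.

**Proposition 1 (Compression Loss).** For each $D\ge2$ there is $c_D>0$ with the following property. Let $\tau=\bigotimes_i\tau_i$ be a finite product of invertible density matrices. Let $Z_i$ be a Hermitian operator on the $i$th factor, and let $Z=\sum_iZ_i$. Suppose that, for some $Q\ge1$,
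$$\operatorname{Tr}\tau_iZ_i=0,\qquad\sum_i\operatorname{Tr}\tau_iZ_i^2=1,\qquad\|Z_i\|\le c_D,\qquad\sum_i\|\tau_i^{-1/2}Z_i\tau_i\|_2^2\le Q .$$
Then for every isometry $V$ and every Hermitian $O$ with at most $D$ distinct eigenvalues,
$$\|OV-VZ\|_\tau^2\ge c_D\,Q^{-(D-1)} .$$

If each $Z_i$ commutes with $\tau_i$, we may take $Q=1$, and the loss is a constant. This is the classical obstruction. For quantum messages we will be able to take $Q$ of order $R/I$, which Lemma 2 bounds by $O(\delta/I)$. A protocol can afford a relative loss of about $\delta$ per level, which suggests the constraint $(I/\delta)^{D-1}\lesssim\delta$.

### 5.2 The Accuracy Bound

**Theorem 3 (Accuracy Bound).** For all $d,D\ge2$ and all sufficiently small $\delta>0$,
$$\mathrm{Adv}_D\le C\,\delta^{D/(2D-2)}\big(\log(1/\delta)\big)^{1/(2D-2)} .$$

**Proposition 2 (Achievability).** For all $d,D\ge2$ and $0<\delta<1$,
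$$\mathrm{Adv}_D\ge c\,\delta^{D/(2D-2)} .$$
The rules depend only on the height of the vertex. The bound persists if every message is depolarized at a known rate $\eta\le c\,\delta^{D/(D-1)}$.

**Corollary 2 (Critical Exponent).** For all $d,D\ge2$,
$$\lim_{\delta\downarrow0}\frac{\log\mathrm{Adv}_D}{\log\delta}=\frac12+\frac1{2(D-1)} .$$

**Example 2 (A Few Qubits).** Messages of one, two and three qubits have exponents $1$, $2/3$ and $4/7$. By Lemma 2, even unrestricted belief propagation has advantage $O(\delta^{1/2})$.

## 6. Conclusion

**What bounded memory costs.** A finite classical alphabet moves the reconstruction threshold. A finite quantum dimension preserves the KS threshold and changes the critical exponent to $D/(2D-2)$. The separation concerns message size. We claim no advantage in running time.

**Limitations and open questions.** A logarithmic factor separates Theorem 3 from Proposition 2. The hardware noise that we tolerate is independent of the depth but shrinks as the threshold is approached. For chains that allow reconstruction below the KS bound, we do not determine how far below it bounded quantum memory can go.

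## References

- Aaronson S, Drucker A (2011). Advice coins for classical and quantum computation. *ICALP*.
- Bleher PM, Ruiz J, Zagrebnov VA (1995). On the purity of the limiting Gibbs state for the Ising model on the Bethe lattice. *J. Stat. Phys.* 79.
- Cong I, Choi S, Lukin MD (2019). Quantum convolutional neural networks. *Nature Physics* 15.
- Evans W, Kenyon C, Peres Y, Schulman LJ (2000). Broadcasting on trees and the Ising model. *Ann. Appl. Probab.* 10.
- Fuchs CA, Caves CM (1995). Mathematical techniques for quantum communication theory. *Open Syst. Inf. Dyn.* 3.
- Galvão EF, Hardy L (2003). Substituting a qubit for an arbitrarily large number of classical bits. *Phys. Rev. Lett.* 90.
- Grant E, et al. (2018). Hierarchical quantum classifiers. *npj Quantum Information* 4.
- Guţă M, Kahn J (2006). Local asymptotic normality for qubit states. *Phys. Rev. A* 73.
- Huang H, Mossel E (2025). Optimal low degree hardness for broadcasting on trees. arXiv:2502.04861.
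- Jain V, Koehler F, Liu J, Mossel E (2019). Accuracy-memory tradeoffs and phase transitions in belief propagation. *COLT*. arXiv:1905.10031.
- Kesten H, Stigum BP (1966). Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.* 37.
- Koehler F, Mossel E (2022). Reconstruction on trees and low-degree polynomials. *NeurIPS*. arXiv:2109.06915.
- Lyons R (1990). Random walks and percolation on trees. *Ann. Probab.* 18.
- Moitra A, Mossel E, Sandon C (2020). Parallels between phase transitions and circuit complexity? *COLT*.
- Mossel E (1998). Recursive reconstruction on periodic trees. *Random Structures Algorithms* 13.
- Personick SD (1971). Application of quantum estimation theory to analog communication over quantum channels. *IEEE Trans. Inform. Theory* 17.
- Petz D (1996). Monotone metrics on matrix spaces. *Linear Algebra Appl.* 244.
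- Renes JM (2017). Belief propagation decoding of quantum channels by passing quantum messages. *New J. Phys.* 19.

## Appendix A. Proofs for Sections 2 and 3 (The One-Qubit Rule)

**Proof of Lemma 1.** Given $X_v=\pm1$, child $i$ is in state $\rho_i\pm\theta\sigma_i$. Passing from $X_i$ to $X_v$ thus multiplies the posterior mean of any measurement by $\theta$.

The series $h(s)=s^2+s^4/4+\cdots$ has only even powers and nonnegative coefficients. Hence
$$h(\theta s)\le\theta^2s^2+\theta^4\big(h(s)-s^2\big).$$
So the pair $\rho_i\pm\theta\sigma_i$ has $H\le\theta^2[(1-\theta^2)I_i+\theta^2H_i]$.

Since $1-\prod_iF_i\le\sum_i(1-F_i)$, the quantity $H$ is subadditive over tensor products. The channel at $v$ does not increase it. ∎

**Proof of Theorem 1.** We have $p_0=z_0=1/2$. Given the parent's label $x$, each child is in a state $\tau$ with population $p_n$ and coherence $x\theta z_n$. The output has coherence $\langle W|\tau^{\otimes d}|0\cdots0\rangle$ and population $\langle W|\tau^{\otimes d}|W\rangle$. Expanding these gives (1). The advantage at depth $n$ is $2z_n$.

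The projection onto $|W\rangle$ is dominated by the projection onto strings of weight one. Hence $p_{n+1}\le dp_n(1-p_n)^{d-1}\le1/2$, and $z_n>0$ for all $n$. Using $\log(1-p)\ge-2p$ on $[0,1/2]$, we obtain
$$\log z_{n+1}\ge\log z_n+\tfrac12\log\lambda-2dp_n,\qquad p_{n+1}\le p_n-p_n^2+\lambda z_n^2 .$$

Put $A=4d^2/\log\lambda$ and $G_n=\log z_n-Ap_n$. Since $Ap^2-2dp\ge-d^2/A$,
$$G_{n+1}-G_n\ge\tfrac14\log\lambda-A\lambda z_n^2 .$$
Define $z_*>0$ by $A\lambda z_*^2=\frac14\log\lambda$. If $z_n\le z_*$, then $G_{n+1}\ge G_n$. If $z_n>z_*$, then $G_{n+1}\ge\log z_*-d-A/2$. By induction,
$$\log z_n\ge G_n\ge\min\{G_0,\ \log z_*-d-A/2\}\quad\text{for all }n.\qquad∎$$

## Appendix B. Proof for Section 4 (General Trees and Chains)

Here $\|f\|$ is the supremum norm of a function on $\Omega$. Let $p_v(x)$ and $z_v(x)$ be the population and coherence of $\rho_v^x$.

**Step 1: Weights.** Choose $b>|\theta|^{-2}$ and a nonzero flow with $\nu(v)\le b^{-|v|}$. Ignore all vertices with zero flow. Put $\kappa=1/(b|\theta|^2)<1$. For a small $\varepsilon>0$, and for each child $i$ of $v$, define
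$$g_v=\varepsilon\sqrt{\nu(v)}\,|\theta|^{-|v|},\qquad w_i=\sqrt{\nu(i)/\nu(v)},\qquad q_k=\frac{4\varepsilon^2\kappa^k}{|\theta|^2(1-\kappa)} .$$
Then $g_v^2\le\varepsilon^2\kappa^{|v|}$, $\sum_iw_i^2=1$ and $g_i=w_ig_v/|\theta|$. We require $q_0\le1/4$. Constants $C$ in this proof depend only on $M$ and $\kappa$.

Choose $\xi$ with $M\xi=\theta\xi$, $\pi(\xi)=0$ and $\|\xi\|=1$. A vertex $v$ at depth $n$ sends the state with $p_v=2g_v^2$ and $z_v=g_v\xi$. This is a density matrix because $g_v^2\le1/4$.

We show by induction from the leaves that
$$\pi(z_v)=0,\qquad\pi(p_v)\le q_{|v|},\qquad g_v/2\le\|z_v\|\le2g_v. \tag{2}$$
This holds at depth $n$.

**Step 2: Merging.** For $\alpha,\beta\ge0$ with $\alpha^2+\beta^2=1$, consider the gate that fixes $|00\rangle$ and $|11\rangle$ and maps
$$|10\rangle\mapsto\alpha|10\rangle-\beta|01\rangle,\qquad|01\rangle\mapsto\beta|10\rangle+\alpha|01\rangle .$$
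Apply it to the product of states $(p,z)$ and $(p',z')$, and discard the second qubit. Direct computation shows that the result has
$$\text{population }\ \alpha^2p+\beta^2p'+2\alpha\beta\operatorname{Re}(z\overline{z'}),\qquad\text{coherence }\ \alpha z+\beta(1-2p)z'. \tag{3}$$

Number the children of $v$ as $1,\dots,m$, and let $t_j=(\sum_{i\le j}w_i^2)^{1/2}$. The vertex starts an accumulator in $|0\rangle$ and merges in child $j$ with $\alpha=t_{j-1}/t_j$ and $\beta=w_j/t_j$.

Let $(P_j,Z_j)$ describe the accumulator after $j$ merges, as functions of $X_v$. Given $X_v$, child $j$ has parameters $(Mp_j,Mz_j)$. Therefore (3) gives
$$t_jZ_j=\sum_{i\le j}w_i(1-2P_{i-1})Mz_i,\qquad t_j^2P_j\le\sum_{i\le j}w_i^2Mp_i+\Big(\sum_{i\le j}w_i\|z_i\|\Big)^2 .$$
The second relation uses the first and $|1-2P_{i-1}|\le1$.

By (2), $\sum_{i\le j}w_i\|z_i\|\le2t_j^2g_v/|\theta|$. By stationarity,
$$\pi(P_j)\le q_{|v|+1}+4g_v^2/|\theta|^2\le q_{|v|}.$$
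Thus $\|P_j\|\le q_{|v|}/\min_x\pi(x)$, and
$$Z_m=\sum_iw_iMz_i+e,\qquad\|e\|\le C\varepsilon^2\kappa^{|v|}g_v .$$

**Step 3: Centering.** The Bloch vector of a qubit has vertical coordinate $1-2p$ and horizontal part $2z$. For the $\pi$-average of the accumulator, the vertical coordinate is at least $1/2$. The horizontal part has length $2|\pi(Z_m)|\le2\|e\|$. A rotation by an angle of at most $4\|e\|$ therefore makes this vector point straight up.

The vertex applies that rotation and sends the result. The mean coherence becomes zero, the mean population does not increase, and each conditional coherence changes by at most $2\|e\|$. This proves the first two parts of (2).

With $f_v=z_v/g_v$ and $N=M/|\theta|$, it also gives
$$f_v=\sum_iw_i^2Nf_i+e_v,\qquad\pi(e_v)=0,\qquad\|e_v\|\le C\varepsilon^2\kappa^{|v|}. \tag{4}$$

**Step 4: Summing the errors.** On mean-zero functions, $N$ has spectral radius $1$. By the Jordan form, $N^j$ has norm at most $C(1+j)^{|\Omega|}$ there. Unrolling (4) to depth $n$ gives
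$$\|f_v-N^{n-|v|}\xi\|\le C\varepsilon^2\sum_{j\ge0}(1+j)^{|\Omega|}\kappa^j\le\tfrac12$$
for a sufficiently small $\varepsilon$ that does not depend on $n$. Since $\|N^j\xi\|=1$ for all $j$, the last part of (2) follows.

At the root, $z_o$ has mean zero and norm at least $g_o/2$. So $|z_o(x)-z_o(y)|\ge g_o/2$ for some $x,y$. The trace distance between qubit states is at least the distance between their coherences. The advantage is therefore at least $\varepsilon\sqrt{\nu(o)}/2$ for every $n$. ∎

## Appendix C. Proofs for Section 5 (Dimension Limits)

### C.1 Proof of Lemma 2

Consider the classical protocol that forwards all leaf labels $Y$. Let $\bar I_n$ and $\bar H_n$ be its information measures at height $n$, and let $s(Y)$ be its posterior mean. The sequence $\bar H_n$ is nonincreasing by data processing.

From $s^2+s^4/4\le h(s)\le2s^2$ we get $\bar H_n-\bar I_n\ge\bar I_n^2/4\ge\bar H_n^2/16$. Lemma 1 and $1-\theta^2\ge7/16$ then give
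$$\bar H_{n+1}\le\lambda\bar H_n\big(1-\tfrac7{256}\bar H_n\big).$$
Hence $\lim_n\bar H_n\le256\delta/7<40\delta$.

Any message at height $n$ is a state $\tau_Y$ prepared from $Y$, so $H_v\le\bar H_n$. Moreover, $\rho=\mathbb E\,\tau_Y$ and $\sigma=\mathbb E[s(Y)\tau_Y]$. The block matrix
$$\mathbb E\left[\begin{pmatrix}1&s(Y)\\ s(Y)&s(Y)^2\end{pmatrix}\otimes\tau_Y\right]$$
is positive semidefinite. Its Schur complement gives $\sigma\rho^{-1}\sigma\le\mathbb E[s(Y)^2\tau_Y]$. Taking traces, $R_v\le\bar I_n\le\bar H_n$. ∎

### C.2 Proof of Proposition 1

The plan is to show that, if the loss is small, $O$ acts like multiplication by $x$ on polynomials of degree below $D$ in a Gaussian variable. This is incompatible with $O$ having a minimal polynomial of degree at most $D$.

Constants depend only on $D$. Put $\zeta=\max_i\|Z_i\|$, which we may assume is small, and $\Delta=OV-VZ$.

**Step 1: Approximate Hermite polynomials.** The $Z_i$ commute, and under $\tau$ they are independent centered random variables. Define operators $E_j$ by
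$$G(\omega)=\prod_i(1+\omega Z_i)=\sum_jE_j\,\omega^j/j! .$$
Thus $E_j$ is $j!$ times the $j$th elementary symmetric polynomial in the $Z_i$.

Let $\mathrm{He}_j$ be the Hermite polynomials, which satisfy $x\,\mathrm{He}_j=\mathrm{He}_{j+1}+j\,\mathrm{He}_{j-1}$. For a real polynomial $f=\sum_{j\le D}f_j\mathrm{He}_j$, put
$$\tilde f=\sum_jf_jE_j,\qquad|f|^2=\sum_jj!\,f_j^2 .$$
We claim that
$$\|\tilde f\|_{L^4}\le C|f|,\qquad\|\tilde f\|_\tau^2\ge\tfrac12|f|^2,\qquad\|Z\tilde f-\widetilde{xf}\|_\tau\le C\zeta|f|, \tag{5}$$
where the last bound is for $\deg f\le D-1$.

For $|\omega|=1$, we have $\mathbb E|1+\omega Z_i|^4\le1+C\,\mathbb EZ_i^2$. So $\|G(\omega)\|_{L^4}\le C$, and Cauchy's formula gives the first bound.

The $E_j$ are orthogonal in $L^2$. The ratio $\mathbb EE_j^2/j!$ is the probability that $j$ independent draws from the distribution $(\mathbb EZ_i^2)_i$ are distinct. This is at least $1-j^2\zeta^2\ge1/2$, which gives the second bound.

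For the third, differentiating the product gives
$$\sum_j(ZE_j-E_{j+1}-jE_{j-1})\frac{\omega^j}{j!}=(Z-\omega)G-G'=\omega G(\omega)\Big(\sum_i\frac{Z_i^2}{1+\omega Z_i}-1\Big).$$
Put $\Sigma=\sum_iZ_i^2$. For $|\omega|=1$, the last bracket has modulus at most $|\Sigma-1|+2\zeta\Sigma$.

The variable $\Sigma-1$ is a sum of independent centered terms bounded by $\zeta^2$, with total variance at most $\zeta^2$. Hence $\mathbb E(\Sigma-1)^4\le4\zeta^4$. By Hölder's inequality, the displayed expression has $L^2$ norm at most $C\zeta$. Cauchy's formula completes the proof of (5).

**Step 2: A cutoff on the right.** Let $Y_j=\tau^{-1/2}E_j\tau^{1/2}$, so that $E_j\tau^{1/2}=\tau^{1/2}Y_j$. We have
$$Y_j\tau^{1/2}=j!\sum_{|A|=j}\ \bigotimes_{i\in A}\tau_i^{-1/2}Z_i\tau_i\ \otimes\bigotimes_{i\notin A}\tau_i^{1/2}.$$
The summands are Hilbert–Schmidt orthogonal, because $\langle\tau_i^{1/2},\tau_i^{-1/2}Z_i\tau_i\rangle=\operatorname{Tr}Z_i\tau_i=0$. Therefore $\|Y_j\tau^{1/2}\|_2^2\le j!\,Q^j$.

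Put $B=\sum_{j<D}Q^{-j}Y_j^\dagger Y_j$, so that $\operatorname{Tr}\tau B\le C$. Let $P$ be the spectral projection of $B$ onto $[0,\Lambda]$. Then
$$\operatorname{Tr}\tau(1-P)\le C/\Lambda,\qquad\|Y_jP\|^2\le\Lambda Q^j\quad(j<D).$$

Define the linear map $\Psi(f)=\tilde f\tau^{1/2}P$. By Cauchy–Schwarz and (5),
$$\|\tilde f\tau^{1/2}(1-P)\|_2^2=\langle\tau^{1/2}(1-P),\tilde f^{\,2}\tau^{1/2}\rangle\le C\Lambda^{-1/2}|f|^2 .$$
Fix $\Lambda$, depending only on $D$, so that this is at most $|f|^2/4$. Then
$$\|\Psi(f)\|_2\ge|f|/2\qquad(\deg f\le D). \tag{6}$$

For $\deg f\le D-1$,
$$OV\Psi(f)-V\Psi(xf)=\Delta\tau^{1/2}\sum_jf_jY_jP+V\big(Z\tilde f-\widetilde{xf}\big)\tau^{1/2}P .$$
Consequently,
$$\|OV\Psi(f)-V\Psi(xf)\|_2\le C\epsilon|f|,\qquad\epsilon:=\|\Delta\|_\tau\,Q^{(D-1)/2}+\zeta . \tag{7}$$

**Step 3: The minimal polynomial.** List the distinct eigenvalues of $O$ as $s_1,\dots,s_r$, with $r\le D$ and $|s_1|\ge\dots\ge|s_r|$. Put
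$$\ell_j(x)=\frac{x-s_j}{1+|s_j|},\qquad\phi_j=\prod_{i>j}\ell_i,\qquad A_j=\prod_{i\le j}\ell_i(O).$$
Then $A_0=1$ and $A_r=0$. The operator $A_j$ vanishes on the first $j$ eigenspaces. On the others, each of its factors has modulus at most $2$, by the ordering. So $\|A_j\|\le2^j$.

The absolute values of the coefficients of each $\ell_j$ sum to $1$. Linear polynomials with this property form a compact set that excludes zero. Hence $c\le|\phi_j|\le C$.

Let $U_j=A_jV\Psi(\phi_j)$. For $j\ge1$, we have $\deg\phi_j\le D-1$ and
$$U_j-U_{j-1}=\frac{A_{j-1}\big[OV\Psi(\phi_j)-V\Psi(x\phi_j)\big]}{1+|s_j|}.$$
By (7), this has Hilbert–Schmidt norm at most $C\epsilon$. Since $U_r=0$, summing over $j$ gives $\|\Psi(\phi_0)\|_2=\|U_0\|_2\le C\epsilon$.

By (6), $\epsilon\ge c'$ for some $c'>0$ depending only on $D$. If $\zeta\le c'/2$, then $\|\Delta\|_\tau\ge(c'/2)Q^{-(D-1)/2}$. Taking $c_D$ small enough proves the proposition. ∎

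### C.3 Proof of Theorem 3

The supremum of $H_o$ over $D$-dimensional protocols of depth $n$ is nonincreasing in $n$. Let $H_*$ be its limit. Then $\mathrm{Adv}_D^2\le H_*$, so it suffices to prove
$$H_*\le C\delta\,(k\delta)^{1/(D-1)},\qquad k=\lceil3\log_d(1/\delta)\rceil . \tag{8}$$
We may assume $H_*\ge\delta^2$, since otherwise (8) is immediate. For small $\delta$ we have $\theta\le3/4$ and $\lambda^k=1+O(k\delta)$. Lemma 2 gives $H_*\le40\delta$.

**Step 1: A block of levels with small loss.** Take $n$ so large that, in every $D$-dimensional protocol, each vertex of height at least $n-k-1$ has $H\le\lambda H_*$ and $R\le40\delta$. Choose a protocol of depth $n$ with $H_o\ge H_*/\lambda$.

By Lemma 1, some child $v$ of the root has $(1-\theta^2)I_v+\theta^2H_v\ge H_*/\lambda^2$. Hence $I_v\ge(1-C\delta)H_*$.

Let $i$ range over the $d^k$ descendants of $v$ at distance $k$. Let $\tilde\rho\pm\tilde\sigma$ be the joint state of their messages given $X_v=\pm1$, with information $\tilde I$ and score $\tilde S$. Put $b=\theta^{2k}\sum_iI_i$.

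Apply Lemma 1 $k$ times to the protocol that forwards these messages to $v$ unchanged. This gives
$$I_v\le\tilde I\le\theta^{2k}\sum_i\big[(1-\theta^2)I_i+\theta^2H_i\big]\le(1-\theta^2)b+\theta^2\lambda^{k+1}H_* .$$
Also $b\le\lambda^{k+1}H_*$. It follows that
$$I_v,\ \tilde I,\ b\quad\text{all equal}\quad(1+O(k\delta))H_* . \tag{9}$$

**Step 2: The score is close to a sum.** Let $V$ be a Stinespring isometry for the composite channel from these messages to the message of $v$. Regard $S_v$ as acting trivially on the environment.

For Hermitian $A$, the definition of the score gives $\operatorname{Re}\operatorname{Tr}\tilde\rho A\tilde S=\operatorname{Tr}\tilde\sigma A$. Taking $A=V^\dagger S_vV$, we get
$$\|S_vV-V\tilde S\|_{\tilde\rho}^2=I_v-2I_v+\tilde I=O(k\delta H_*).$$

Let $\hat S=\theta^k\sum_iS_i$. Given all the labels $X_i$, the messages are in a product state and $S_i$ has mean $X_iI_i$. Therefore $\operatorname{Tr}\tilde\sigma\hat S=b$, and
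$$\operatorname{Tr}\tilde\rho\hat S^2=b+\theta^{2k}\sum_{i\ne j}\theta^{\mathrm{dist}(i,j)}I_iI_j=b+O(kH_*^2).$$
Here we used $\sum_{j\ne i}\theta^{\mathrm{dist}(i,j)}\le\sum_{t=1}^kd^t\theta^{2t}\le k\lambda^k$.

Thus $\|\hat S-\tilde S\|_{\tilde\rho}^2=\tilde I-b+O(kH_*^2)=O(k\delta H_*)$. By the triangle inequality,
$$\|S_vV-V\hat S\|_{\tilde\rho}^2\le Ck\delta H_* . \tag{10}$$

**Step 3: Reduction to a product state.** Condition on the labels of the parents of the vertices $i$. This writes $\tilde\rho$ as a mixture of states $\tau=\bigotimes_i\tau_i$, with each $\tau_i=\rho_i\pm\theta\sigma_i$. The left side of (10) is linear in the state, so (10) holds with $\tilde\rho$ replaced by one such $\tau$. Fix this $\tau$.

We have $\rho_i/4\le\tau_i\le2\rho_i$. Restrict the $i$th factor to the support of $\rho_i$, which $S_i$ preserves. Then $\tau_i$ is invertible.

Let $\mu_i=\operatorname{Tr}\tau_iS_i$. The variance of $S_i$ in $\tau_i$ is $\min_t\operatorname{Tr}\tau_i(S_i-t)^2$, which lies in $[I_i/4,\,2I_i]$. Hence the variance $\gamma^2$ of $\hat S$ in $\tau$ lies in $[b/4,\,2b]$. Define
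$$Z_i=\frac{\theta^k(S_i-\mu_i)}{\gamma},\qquad O=\frac{S_v-\theta^k\sum_i\mu_i}{\gamma}.$$
The $Z_i$ are centered with total variance $1$, and $O$ has at most $D$ distinct eigenvalues. By (9), (10) and the choice of $k$,
$$\|OV-VZ\|_\tau^2\le Ck\delta,\qquad\|Z_i\|^2\le Cd^{-k}/H_*\le C\delta . \tag{11}$$

**Step 4: Bounding $Q$.** Fix $i$ and drop the subscript. In an eigenbasis of $\rho$ with eigenvalues $r_j>0$, we have
$$S_{jl}=\frac{2\sigma_{jl}}{r_j+r_l},\qquad|\sigma_{jl}|\le\sqrt{r_jr_l},\qquad R=\|\rho^{-1/2}\sigma\|_2^2 .$$
The middle inequality holds because $-\rho\le\sigma\le\rho$.

Entrywise comparison gives $\|\rho^{-1/2}S\rho\|_2\le2\sqrt R$. The entries of $\rho^{-1/2}S\rho^{1/2}$ have modulus at most $2$, so
$$\|\rho^{-1/2}S\sigma\|_2\le\|\rho^{-1/2}S\rho^{1/2}\|\,\|\rho^{-1/2}\sigma\|_2\le2D\sqrt R .$$
Subtracting $\mu$ from $S$ removes the component of $\tau^{-1/2}S\tau$ along the unit vector $\tau^{1/2}$. Using this and $\tau^{-1}\le4\rho^{-1}$,
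$$\|\tau^{-1/2}(S-\mu)\tau\|_2\le\|\tau^{-1/2}S\tau\|_2\le2\|\rho^{-1/2}S(\rho\pm\theta\sigma)\|_2\le4(D+1)\sqrt R .$$

Restoring the subscripts and using $R_i\le40\delta$,
$$\sum_i\|\tau_i^{-1/2}Z_i\tau_i\|_2^2\le C\lambda^k\delta/\gamma^2\le C'\delta/H_*=:Q .$$
Taking $C'\ge40$ ensures $Q\ge1$.

For small $\delta$, (11) shows that Proposition 1 applies. It gives $Ck\delta\ge c\,(H_*/\delta)^{D-1}$, which is (8). ∎

### C.4 Proof of Proposition 2

Identify $\mathbb C^D$ with the lowest $D$ levels of an oscillator with lowering operator $a|j\rangle=\sqrt j\,|j-1\rangle$. For a state $\rho$ on finitely many levels, define the moments
$$m_{j,l}=\operatorname{Tr}\rho\,(a^\dagger)^ja^l=\sum_{s\ge0}\frac{\sqrt{(s+j)!\,(s+l)!}}{s!}\,\rho_{s+l,\,s+j}. \tag{12}$$
We call $j+l$ the order of $m_{j,l}$. The system (12) is triangular, so $\rho_{l,j}$ is a fixed linear combination of the moments $m_{j+t,l+t}$ with $t\ge0$.

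All states below are real. All channels commute with conjugation by parity, $|j\rangle\mapsto(-1)^j|j\rangle$, and the two conditional states of each message are parity conjugates. We therefore track the moments given label $+1$. Conditioning on the parent's label instead multiplies moments of odd order by $\theta$ and leaves those of even order unchanged.

**Step 1: The invariant.** For a small $\varepsilon>0$ depending on $d$ and $D$, put
$$p=(\varepsilon\delta)^{1/(D-1)},\qquad g=\sqrt{\delta p/8},\qquad u_r=p^{\lfloor r/2\rfloor}g^{\,r\bmod2}.$$
Then $u_{r+2}=pu_r$ and $u_ru_s\le u_{r+s}$. Set $A_0=A_2=1$ and $A_1=2$. For $r\ge3$, set
$$B_r=d^r\big(\max_{s<r}A_s\big)^d,\qquad A_r=4(B_r+1).$$
Implicit constants below do not depend on $\varepsilon$. We maintain
$$|m_{0,1}-g|\le\delta g/10,\qquad|m_{j,l}|\le A_{j+l}u_{j+l}\quad\text{for all }j,l. \tag{13}$$

A leaf with label $x$ sends the qubit state with population $p/2$ and coherence $xg$. This is a density matrix, and it satisfies (13).

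**Step 2: Merging.** Suppose the children satisfy (13), and put $w=g/(d\theta m_{0,1})$. Then
$$dw^2\le\frac1{(1+\delta)(1-\delta/10)^2}\le1-\delta/3 .$$

The vertex adjoins an oscillator $a_0$ in state $|0\rangle$. It applies a real beam splitter, that is, the unitary induced by an orthogonal change of the $d+1$ modes. It keeps only the mode
$$w\sum_{i=1}^da_i+\sqrt{1-dw^2}\,a_0 .$$
The total number of excitations is conserved, so the resulting state $\rho'$ lives on levels at most $d(D-1)$. Terms containing $a_0$ have zero expectation in normal order, so its moments are
$$m'_{j,l}=w^{j+l}\sum\binom{j}{j_1,\dots,j_d}\binom{l}{l_1,\dots,l_d}\prod_{i=1}^d\theta^{(j_i+l_i)\bmod2}\,m_{j_i,l_i}.$$

We read off three cases.

- At order one, $m'_{0,1}=g$.
- At order two, $m'_{j,l}=dw^2m_{j,l}+(1-1/d)g^2$. Hence $|m'_{j,l}|\le(1-\delta/5)p$.
- At order $r\ge3$, the terms involving a single child total at most $dw^rA_ru_r\le2^{-1/2}A_ru_r$. The other terms total at most $B_ru_r$. Hence $|m'_{j,l}|\le(A_r-1)u_r$.

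Inverting (12) gives $|\rho'_{j,l}|\le Cu_{j+l}$.

**Step 3: Truncation.** Let $\Pi$ project onto the levels below $D$. The vertex forms
$$\rho''=\Pi\rho'\Pi+\operatorname{Tr}[(1-\Pi)\rho']\,|0\rangle\langle0| .$$
Moments with $\max(j,l)\ge D$ become zero. Every other moment of positive order loses exactly the terms of (12) with $s\ge D-\max(j,l)$. Therefore
$$m''_{j,l}=m'_{j,l}+O\big(p^{D-\max(j,l)}u_{j+l}\big).$$
The error is always $O(pu_{j+l})$. It is $O(p^{D-1}g)$ for $m_{0,1}$ and $O(p^D)$ for $m_{1,1}$.

When $D=2$, the moment $m''_{0,2}$ is zero and the vertex sends $\rho''$. When $D\ge3$, the bound on the error in $m_{0,2}$ is only $O(p^{D-1})$, so we correct it.

**Step 4: Correction for $D\ge3$.** Put $\varphi=(m'_{0,2}-m''_{0,2})/\sqrt2=O(p^{D-1})$. The vertex applies the rotation
$$|0\rangle\mapsto\cos\varphi\,|0\rangle+\sin\varphi\,|2\rangle,\qquad|2\rangle\mapsto-\sin\varphi\,|0\rangle+\cos\varphi\,|2\rangle,$$
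which fixes the other levels, and sends the result.

Since $|\rho''_{j,l}|\le Cu_{j+l}$, the $(j,l)$ entry changes by $O(|\varphi|u_{j+l}/p)$, which is $O(pu_{j+l})$. For the lowest entries we have sharper statements:

- The $(1,0)$ entry changes by $O(|\varphi|g)$.
- The $(1,1)$ entry does not change.
- The $(2,0)$ entry becomes $\sin\varphi\cos\varphi\,(\rho''_{0,0}-\rho''_{2,2})+\cos(2\varphi)\rho''_{2,0}$. Since $\rho''_{0,0}=1-O(p)$, this equals $\rho''_{2,0}+\varphi+O(|\varphi|p)$.

By (12), $m_{0,1}$ changes by $O(|\varphi|g)$ and $m_{1,1}$ changes by $O(|\varphi|p)$. The moment $m_{0,2}$ becomes $m'_{0,2}+O(|\varphi|p)$.

**Step 5: Closing the induction.** For every $D\ge2$, each moment of the outgoing message is either zero because an index is at least $D$, or differs from $m'_{j,l}$ by
$$O(p^{D-1}g)\ \text{ at order }1,\qquad O(p^D)\ \text{ at order }2,\qquad O(pu_r)\ \text{ at order }r\ge3. \tag{14}$$
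Since $p^{D-1}=\varepsilon\delta$, for small $\varepsilon$ these errors are at most $\delta g/10$, $\delta p/5$ and $u_r$ respectively. Together with Step 2, this restores (13).

Depolarizing a message at rate $\eta\le p^D$ multiplies each moment by $1-\eta$ and adds $O(\eta)$ to the moments $m_{j,j}$ with $j<D$. These changes also satisfy (14), at the leaves as well as at internal vertices. So the induction holds in the presence of this noise.

Finally, let $\sigma_o=(\rho_o^+-\rho_o^-)/2$. On $\mathbb C^D$ we have $\|a\|=\sqrt{D-1}$, so at every depth the advantage is
$$\|\sigma_o\|_1\ge\frac{|\operatorname{Tr}\sigma_oa|}{\sqrt{D-1}}=\frac{m_{0,1}}{\sqrt{D-1}}\ge\frac{0.9\,g}{\sqrt{D-1}}\ge c\,\delta^{D/(2D-2)}.\qquad∎$$

Corollary 2 follows from Theorem 3 and Proposition 2 by taking logarithms.
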